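# The Trade-off between Input Memory and Noise in Data Informativity for Single-Input Systems with a Long Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven LQ regulator for a plant with input delay $d$ feeds back the state and all $d$ delayed inputs. This paper asks how accurate the data must be if only the $M\approx\theta d$ most recent inputs are fed back. We consider stabilizable single-input plants of order $n$ with spectral radius $\rho>1$ and no eigenvalue on the unit circle. The data are uniformly exciting and satisfy their noise bound with a margin. For $M\le d-n$ and $d\to\infty$, we determine the exponential rate at which the noise bound must decay for the data to be informative, for all but countably many $\theta$. The rate is the same with or without a common Lyapunov function. If the unstable eigenvalues are real and of one sign, we obtain it explicitly for every $\theta$. In that case, for $\rho<2$, omitting only the $n$ oldest inputs raises the rate from $\log\rho$ to $\frac12\log\frac{\rho}{2-\rho}$, and the least fraction of inputs that permits stabilization solves $\theta^\theta(1-\theta)^{1-\theta}=\rho^{1-\theta}(\rho-1)^\theta$.

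## 1. Introduction

Data informativity asks whether a single controller meets a specification for every model that explains the measured data [2, 3]. Ayaka, Namba and Takaba [1] studied this question for plants with a known input delay $d$. They derived a linear matrix inequality (LMI) for a sub-optimal linear quadratic (LQ) regulator that feeds back the current state and all $d$ inputs still in transit. They identify these input terms as the main difference from the design of Rueda-Escobedo, Fridman and Schiffer [4], which feeds back the state alone.

Between the two designs lie the controllers that use only the $M$ most recent inputs. How large must $M$ be, and how much more accurate must the data be when $M<d$? In this paper, we answer both questions for single-input plants with no eigenvalue on the unit circle, in the limit of a long delay.

The closest earlier results concern the two extreme cases. For $M=0$, a controllable first-order plant with pole $\rho>1$ can be stabilized if and only if $\rho<1+1/d$ [7]. Claussen and Schuster [8] overcome this limit by feeding back past states or all delayed inputs. For $M=d$, predictor feedback stabilizes every stabilizable plant, and Karafyllis and Krstic [6] studied how its robustness deteriorates with $d$. In the data-driven setting, Dinh *et al.* [5] gave an exact LMI for quadratic stabilization by an output feedback that stores at least $n+d$ past inputs. They point out that this number belongs to their implementation and is not a lower bound. We know of no earlier work that determines the least $M$, or the admissible noise for $0<M<d$.

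Several of our tools are classical. Potential theory is the standard approach to polynomials with a high-order zero at the origin [11]. The conformal-mapping treatment of gain margins is taken from Khargonekar and Tannenbaum [9]. Extremal polynomials with a multiple root are familiar from root optimization [10].

The contributions are threefold. First, we show that the least stabilizing memory is asymptotically a definite fraction of $d$, and we characterize that fraction (Theorem 2). For first-order plants, we find the least memory to within one for every $d$ (Theorem 1). Second, we characterize the required decay rate of the noise for all but countably many limits of $M/d$ (Theorem 3). Third, we compute the fraction and the rate explicitly when the unstable eigenvalues are real and of one sign. The resulting formulas are lower bounds for all other plants considered here with the same spectral radius (Theorem 4).

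Section 2 formulates the problem. Section 3 treats a known model, and Section 4 treats noisy data. Section 5 evaluates the formulas for the plant used in [1], and Section 6 concludes the paper. Three lemmas are proved in the appendices.

## 2. Problem Formulation

We write $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle. A polynomial is *Schur* if all its zeros lie in $\mathbb D$. Matrix norms are spectral norms, and the norm of a polynomial is that of its coefficient vector. The letter $C$ denotes positive constants independent of $d$.

### 2.1 Data-based System Description

Consider the plant
$$x_{t+1}=Ax_t+Bu_{t-d},\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R,\tag{1}$$
with known $n$ and $d\ge1$. The true model is denoted by $(A_s,B_s)$.

**Assumption 1.** The pair $(A_s,B_s)$ is stabilizable. The matrix $A_s$ has no eigenvalue on $\mathbb T$, and its spectral radius is $\rho>1$.

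Let $\Lambda$ be the set of eigenvalues of $A_s$ outside the unit disc. As in [1], the data $\mathcal D=(X_+,X_-,U_-^d)$ consist of $T$ samples of $x_{t+1}$, $x_t$ and $u_{t-d}$, and satisfy
$$X_+=A_sX_-+B_sU_-^d+W_- .$$
We use the noise bound $\|W_-\|\le\sigma\sqrt T$ of [1, Section 5], with $\sigma>0$. The set of consistent models is
$$\Sigma_{\mathcal D}=\{(A,B):\ \|X_+-AX_--BU_-^d\|\le\sigma\sqrt T\}.$$
The true model is fixed, whereas $\mathcal D$, $T$ and $\sigma=\sigma_d$ may depend on $d$. Put $H=\begin{bmatrix}X_-\\U_-^d\end{bmatrix}$.

**Assumption 2.** There are constants $\eta\in[0,1)$ and $\beta_2\ge\beta_1>0$, independent of $d$, such that
$$\|W_-\|\le\eta\sigma\sqrt T,\qquad \beta_1^2TI\le HH^\top\le\beta_2^2TI .$$

Let $\mathbb B(r)$ be the set of models for which $\Delta=[A-A_s\ \ B-B_s]$ satisfies $\|\Delta\|\le r$. The residual of $(A,B)$ is $W_--\Delta H$, so
$$\mathbb B\big((1-\eta)\sigma/\beta_2\big)\subseteq\Sigma_{\mathcal D}\subseteq\mathbb B(2\sigma/\beta_1).\tag{2}$$
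This is the only property of the data that we use.

### 2.2 Sub-Optimal LQ Regulator with Limited Input Memory

With the augmented state $X_t=(x_t^\top,u_{t-d},\dots,u_{t-1})^\top$, the controller of [1] is
$$u_t=KX_t=K_0x_t+\sum_{i=1}^dK_iu_{t-d+i-1}.$$
Write the closed loop as $X_{t+1}=\mathcal A_{cl}X_t$. We say that $K$ has *memory* $M$ if $K_1=\dots=K_{d-M}=0$. Such a gain uses only $x_t$ and $u_{t-1},\dots,u_{t-M}$. Throughout, $g=d-M$ is the number of omitted inputs.

Fix weights $Q\ge0$ and $R\ge0$, which may depend on $d$.

**Definition 1.** The data are *informative for stabilization with memory $M$* if one gain of memory $M$ stabilizes every model in $\Sigma_{\mathcal D}$. They are *informative for sub-optimal LQR control with memory $M$* if there are a gain $K$ of memory $M$ and a matrix $S>0$ such that
$$\mathcal A_{cl}^\top S\mathcal A_{cl}-S+Q+K^\top RK<0\qquad\forall(A,B)\in\Sigma_{\mathcal D}.\tag{3}$$

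The second notion is that of [1, Definition 2], with the memory restricted and the performance level left free. It implies the first, and it bounds the LQ cost by $\|S\|\,\|X_0\|^2$. We study sequences of memories and noise bounds such that
$$\frac{M_d}{d}\to\theta\in[0,1],\qquad -\frac1d\log\sigma_d\to\omega\in[0,\infty]\qquad(d\to\infty).\tag{4}$$
The problem is to decide which pairs $(\theta,\omega)$ give informative data.

## 3. Model-Based Synthesis with Limited Input Memory

Define
$$a(z)=\det(zI-A_s),\qquad k(z)=z^d-\sum_{i=1}^dK_iz^{i-1},\qquad \kappa(z)=-K_0\operatorname{adj}(zI-A_s)B_s .$$
The closed-loop characteristic polynomial of the true model is
$$\chi=ka+\kappa,\qquad\deg\chi=n+d,\quad\deg\kappa<n.\tag{5}$$
The gain has memory $M$ exactly when $z^g$ divides $k$. Let $M^*(d)$ be the least memory of a gain that stabilizes the true model. Predictor feedback shows that $M^*(d)\le d$.

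### 3.1 First-Order Plants

We use the Gauss–Lucas theorem and two other classical results [12].

- *Eneström–Kakeya theorem.* A polynomial whose coefficients are positive and nondecreasing with the degree has all its zeros in $\overline{\mathbb D}$.
- *Walsh's coincidence theorem.* A symmetric polynomial that is affine in each variable and vanishes at a point of $\mathbb D^N$ also vanishes at $(\zeta,\dots,\zeta)$ for some $\zeta\in\mathbb D$.

**Theorem 1.** Let Assumption 1 hold with $n=1$, and let $0\le M<d$. If a gain of memory $M$ stabilizes the plant, then
$$(\rho-1)^{M+2}\sum_{j=0}^{d-M-1}\binom{M+1+j}{j}\rho^j<1.\tag{6}$$
For even $M$, this condition is also sufficient.

*Proof.* Replacing $z$ by $-z$ if necessary, we take $A_s=\rho$. By (5), a stabilizing gain of memory $M$ exists exactly when there is a real Schur polynomial $\chi$ of degree $d+1$ such that $z^{g-1}$ divides $\chi'$ and $\chi(\rho)=\chi(0)$. Put $N=M+1$ and
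$$\chi_*(z)=(1-z)^{N+1}\sum_{j=0}^{g-1}\binom{N+j}{j}z^j .$$
Then $\chi_*=1+O(z^g)$, so comparing degrees shows that $\chi_*'$ is a constant multiple of $z^{g-1}(z-1)^N$. The zeros of $\chi_*$ lie in $\overline{\mathbb D}$, and $|\chi_*|$ increases strictly from $0$ to $\infty$ on $[1,\infty)$. Condition (6) reads $|\chi_*(\rho)|<1$.

(Sufficiency) If $M$ is even and (6) holds, then $\chi_*(\rho')=1$ for some $\rho'>\rho$. The polynomial $\chi_*(\rho'z/\rho)$ has the required properties.

(Necessity) By the Gauss–Lucas theorem, $\chi'$ is a multiple of $z^{g-1}\prod_{i=1}^N(z-\zeta_i)$ with $\zeta_i\in\mathbb D$. Its integral over $[0,\rho]$ vanishes. Walsh's theorem gives $\zeta\in\mathbb D$ with
$$\int_0^\rho z^{g-1}(z-\zeta)^N\,dz=0 .$$
Clearly $\zeta\ne0$, and rescaling the variable gives $\chi_*(\rho/\zeta)=\chi_*(0)=1$. Since $|\rho/\zeta|>\rho$, it remains to show that $|\chi_*(z)|\ge|\chi_*(|z|)|$ for $|z|>1$.

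Integrating $\chi_*'$ from $1$ to $z$ yields
$$\frac{\chi_*(z)}{z\chi_*'(z)}=\Big(1-\frac1z\Big)\int_0^1y^N\Big(y+\frac{1-y}{z}\Big)^{g-1}dy=\Big(1-\frac1z\Big)\sum_{j=0}^{g-1}\alpha_jz^{-j},$$
where $\alpha_j=\frac{(g-1)!\,(N+g-1-j)!}{(N+g)!\,(g-1-j)!}$ is positive and decreasing in $j$. The right-hand side therefore has a positive constant term, and its other coefficients are nonpositive. Hence its reciprocal $\sum_{j\ge0}p_jz^{-j}$ has $p_j\ge0$. The claim follows from
$$\log|\chi_*(z)|=\text{const}+(d+1)\log|z|-\operatorname{Re}\sum_{j\ge1}\frac{p_j}{jz^j}.\qquad\square$$

For $M=0$, condition (6) reduces to the bound $\rho<1+1/d$ of [7]. A gain of memory $M<d$ also has memory $M+1$, so Theorem 1 determines $M^*(d)$ to within one.

### 3.2 Plants of Arbitrary Order

Let $\mathcal M$ be the set of probability measures on $\mathbb T$ that are invariant under conjugation. For $\theta\in[0,1]$ and $\mu\in\mathcal M$, define
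$$V(z)=V_{\theta,\mu}(z)=(1-\theta)\log|z|+\theta\int\log|z-\zeta|\,d\mu(\zeta),$$
where a term with coefficient zero is omitted. We associate three numbers with $V$:
$$h(V)=\max_{\Lambda}V,\qquad \ell(V)=\inf_{|z|>1}V(z),\qquad c(V)=\sup_\Omega\,\min_{\partial\Omega}V .$$
Here $\Omega$ ranges over the open sets with $0\in\Omega$ and $\overline\Omega\subset\mathbb D$. The value $\ell=-\infty$ is allowed.

The function $V$ will describe the growth rate of $\chi$. Roughly, $h$ is the growth rate of $\|K_0\|$, and $\ell$ is that of $\min_{\mathbb T}|\chi|$. The condition $c>h$ says that a barrier higher than $h$ surrounds the origin inside the disc. It is this barrier that allows the oldest inputs to be omitted.

The function $V-\log|z|$ is harmonic for $|z|>1$, including at infinity. The minimum principle on $|z|\ge r$, with $r\downarrow1$, gives
$$\ell(V)=\inf_{|z|>1}\big(V(z)-\log|z|\big).\tag{7}$$
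In particular, $h-\ell\ge\log\rho$.

**Lemma 1.** Let Assumption 1 hold and $M_d/d\to\theta$. Suppose that, for infinitely many $d$, a gain of memory $M_d$ stabilizes the true model. Then there is $\mu\in\mathcal M$ for which $V=V_{\theta,\mu}$ has both of the following properties.

(i) If $M_d\le d-n$, then $c(V)\ge h(V)$.

(ii) If these gains also stabilize $(A_s,(1+\delta)B_s)$ for all real $|\delta|\le r_d$, and $-\frac1d\log r_d\to\omega<\infty$, then $h(V)-\ell(V)\le\omega$.

*Proof.* See Appendix A.

**Lemma 2.** Let Assumption 1 hold, $M_d/d\to\theta$ and $\varepsilon>0$. Suppose that $V=V_{\theta,\mu}$ satisfies $c(V)>h(V)$. Then, for all large $d$, a gain of memory $M_d$ stabilizes the true model and satisfies
$$\frac{\|K_0\|}{\min_{\mathbb T}|\chi|}\le e^{d\,(h(V)-\ell(V)+\varepsilon)}.\tag{8}$$
For $M_d=d$, the conclusion holds with $\log\rho$ in place of $h-\ell$, without any hypothesis on $V$.

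*Proof.* See Appendix B.

The two lemmas differ in the strictness of the inequality between $c$ and $h$. For $\theta=0$ neither inequality holds, because $c=0<h$. For $0<\theta<\theta'\le1$, the potential $V'=V_{\theta',\mu}$ equals $\frac{\theta'}\theta V-\big(\frac{\theta'}\theta-1\big)\log|z|$. Together with (7), this gives
$$\frac{c(V')}{\theta'}\ge\frac{c(V)}\theta,\qquad\frac{h(V')}{\theta'}<\frac{h(V)}\theta,\qquad\frac{\ell(V')}{\theta'}=\frac{\ell(V)}\theta.\tag{9}$$
Thus $c\ge h$ at $\theta$ implies $c>h$ at every larger fraction. Define
$$\theta^*=\inf\{\theta:\ c(V_{\theta,\mu})>h(V_{\theta,\mu})\text{ for some }\mu\in\mathcal M\},$$
with $\theta^*=1$ if this set is empty.

**Theorem 2.** Under Assumption 1, $M^*(d)/d\to\theta^*$. In particular, the limit depends on the plant only through the set $\Lambda$.

*Proof.* Lemma 2 and $M^*(d)\le d$ give $\limsup M^*(d)/d\le\theta^*$. Suppose that a subsequence converges to $\theta<\theta^*$. Along it, $M^*(d)\le d-n$ eventually. Lemma 1(i) and (9) then contradict the definition of $\theta^*$. $\square$

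## 4. Data-Driven Sub-Optimal LQR Control with Limited Input Memory

### 4.1 The Critical Noise Rate

We first convert the bound (8) into the inequality (3). The closed-loop matrix of a model $(A,B)$ is $\mathcal A_{cl}^s+\mathcal E\Delta\mathcal C$. Here $\mathcal A^s_{cl}$ belongs to the true model, $\mathcal E=[I_n\ \ 0]^\top$, and $\mathcal CX_t=(x_t^\top,u_{t-d})^\top$.

Suppose that $\mathcal A^s_{cl}$ is stable, and let $G(z)=\mathcal C(zI-\mathcal A^s_{cl})^{-1}\mathcal E$. This transfer function maps $w$ to the pair $(x,v)$ given by
$$v=\frac{K_0\operatorname{adj}(zI-A_s)}{\chi(z)}\,w,\qquad x=(zI-A_s)^{-1}(B_sv+w).$$
Since $A_s$ has no eigenvalue on $\mathbb T$,
$$\|G\|_\infty\le C\Big(1+\frac{\|K_0\|}{\min_{\mathbb T}|\chi|}\Big).\tag{10}$$
If $r\|G\|_\infty<1$, the strict bounded real lemma provides $S_0>0$ such that, for all $(X,w)\ne0$,
$$(\mathcal A^s_{cl}X+\mathcal Ew)^\top S_0(\mathcal A^s_{cl}X+\mathcal Ew)-X^\top S_0X+r^2\|\mathcal CX\|^2-\|w\|^2<0 .$$
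Taking $w=\Delta\mathcal CX$ gives $\mathcal A_{cl}^\top S_0\mathcal A_{cl}<S_0$ on the compact set $\mathbb B(r)$. A large multiple of $S_0$ then satisfies the inequality in (3) on $\mathbb B(r)$. In view of (2),
$$2\sigma\|G\|_\infty<\beta_1\quad\Longrightarrow\quad\text{(3) holds for some }S>0.\tag{11}$$

With the convention $\inf\emptyset=\infty$, define
$$\overline E(\theta)=\inf\{h-\ell:\ c>h\},\qquad \underline E(\theta)=\inf\{h-\ell:\ c\ge h\},$$
where both infima run over the potentials $V_{\theta,\mu}$ with $\mu\in\mathcal M$.

**Theorem 3.** Let Assumptions 1 and 2 and condition (4) hold.

(i) If $\omega>\overline E(\theta)$, then for all large $d$ the data are informative for sub-optimal LQR control with memory $M_d$.

(ii) If $M_d\le d-n$ and $\omega<\underline E(\theta)$, then for all large $d$ the data are not informative for stabilization with memory $M_d$.

(iii) $\underline E(\theta)=\overline E(\theta)$ for all but countably many $\theta$.

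*Proof.* (i) Choose $V$ with $c>h$, and $\varepsilon>0$, such that $h-\ell+\varepsilon<\omega$. By (8) and (10), $\sigma_d\|G\|_\infty\to0$. Now apply (11).

(ii) Suppose that the data are informative for infinitely many $d$. By (2), Lemma 1 applies with $r_d=(1-\eta)\sigma_d/(\beta_2\|B_s\|)$. It gives $\underline E(\theta)\le\omega$, a contradiction.

(iii) For $0<\theta<\theta'$, the relations (9) imply $\overline E(\theta')/\theta'\le\underline E(\theta)/\theta$. Hence the open intervals $(\underline E(\theta)/\theta,\ \overline E(\theta)/\theta)$ are pairwise disjoint, and only countably many of them are nonempty. $\square$

**Remark 1.** For full memory $M_d=d$, the critical rate is $\log\rho$. Sufficiency of $\omega>\log\rho$ follows from the last sentence of Lemma 2, (10) and (11). Necessity of $\omega\ge\log\rho$ follows from Lemma 1(ii) and (7). This rate is expected from classical gain-margin bounds [9], and we use it only for comparison.

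### 4.2 An Explicit Formula

Consider the function
$$\psi(\theta)=\log\frac{\theta^\theta(1-\theta)^{1-\theta}}{\rho^{1-\theta}(\rho-1)^\theta},\qquad 0\le\theta\le1 .$$
It is convex, with $\psi(0)=-\log\rho$ and $\psi(1)=-\log(\rho-1)$. For $\rho<2$, let $\theta_\rho$ be its unique zero in $(0,1)$. For $\rho\ge2$, put $\theta_\rho=1$.

Let $\tau=\frac12\log\rho$. For $\theta\in(0,1]$ and $b\in[0,1]$, define
$$Y_\theta(b)=\sup_{t\ge\tau}\Big\{\theta\int_\tau^t\frac{\cosh y\,dy}{\sqrt{b^2+\sinh^2y}}-(2-\theta)(t+\tau)\Big\}.\tag{12}$$
For $b>0$, the integrand is the derivative of $\operatorname{arsinh}(b^{-1}\sinh y)$.

The integrands for $b<b'$ differ by a positive function bounded by $(b'^2-b^2)\cosh y/(2\sinh^3y)$, which is integrable on $[\tau,\infty)$. Hence $Y_\theta$ is continuous and nonincreasing. The expression in braces is negative at $t=\tau$. So if $Y_\theta(b')\ge0$, a maximizing sequence stays away from $\tau$, and therefore
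$$Y_\theta(b')\ge0\quad\Longrightarrow\quad Y_\theta(b)>0\ \text{ for all }b<b'.\tag{13}$$

Direct evaluation gives $Y_\theta(1)\le-2\tau<0$. The substitution $s=e^{-2t}$ gives
$$Y_\theta(0)=\sup_{0<s\le1/\rho}\log\frac{s^{1-\theta}(1-s)^\theta}{\rho^{1-\theta}(\rho-1)^\theta}.$$
The same supremum over $0<s<1$ equals $\psi(\theta)$, and the fraction is at most $1/\rho$ for $s\ge1/\rho$. Thus $Y_\theta(0)$ has the sign of $\psi(\theta)$.

Consequently, for $\theta>\theta_\rho$ the function $Y_\theta$ has a unique zero $b_\theta\in(0,1)$. Define
$$E_\rho(\theta)=\begin{cases}\theta\operatorname{arsinh}\dfrac{\sinh\tau}{b_\theta}+(2-\theta)\tau,&\theta_\rho<\theta\le1,\\[2mm]\infty,&0\le\theta\le\theta_\rho.\end{cases}\tag{14}$$

**Lemma 3.** Let Assumption 1 hold.

(i) If $V=V_{\theta,\mu}$ satisfies $c\ge h$, then $\psi(\theta)\ge0$ and $h-\ell\ge E_\rho(\theta)$.

(ii) If $\Lambda\subset(1,\infty)$ or $\Lambda\subset(-\infty,-1)$, then $\overline E(\theta)\le E_\rho(\theta)$ for all $\theta$.

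*Proof.* See Appendix C.

We can now state the main result.

**Theorem 4.** Let Assumptions 1 and 2 and condition (4) hold, with $M_d\le d-n$.

(i) If $\omega<E_\rho(\theta)$, then for all large $d$ the data are not informative for stabilization with memory $M_d$. Moreover, $\theta^*\ge\theta_\rho$.

(ii) Suppose that the unstable eigenvalues of $A_s$ are real and of one sign. If $\omega>E_\rho(\theta)$, then for all large $d$ the data are informative for sub-optimal LQR control with memory $M_d$. Moreover, $\theta^*=\theta_\rho$.

(iii) If $\rho<2$, then
$$E_\rho(1)=\frac12\log\frac{\rho}{2-\rho}>\log\rho .$$
If $\rho>2$, then for all large $d$ no gain of memory $d-n$ stabilizes even the true model.

*Proof.* Lemma 3(i) gives $\underline E\ge E_\rho$ and $\theta^*\ge\theta_\rho$. Under the hypothesis of (ii), Lemma 3(ii) gives $\overline E\le E_\rho$. Since $E_\rho$ is finite for $\theta>\theta_\rho$, it also gives $\theta^*\le\theta_\rho$. Statements (i) and (ii) now follow from Theorem 3.

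For $\theta=1$, the integrand in (12) is at least one, so the supremum is the limit as $t\to\infty$:
$$Y_1(b)=-\tau-\log\Big(\sinh\tau+\sqrt{b^2+\sinh^2\tau}\Big).$$
For $\rho<2$, its zero satisfies $b_1^2=2e^{-2\tau}-1=(2-\rho)/\rho$, and (14) becomes $E_\rho(1)=-\log b_1$. This exceeds $\log\rho$ because $\rho(2-\rho)<1$. For $\rho>2$ we have $\psi(1)<0$, and the last claim follows from Lemmas 1(i) and 3(i). $\square$

**Remark 2.** The critical rate jumps at full memory. Take the setting of Theorem 4(ii) with $\rho<2$. With all $d$ inputs, the critical noise level is $\rho^{-d+o(d)}$. Without the $n$ oldest inputs, it falls to $\big(\frac{2-\rho}{\rho}\big)^{d/2+o(d)}$. Omitting a further $o(d)$ inputs does not change the rate.

**Remark 3.** The restriction to one input is essential. Suppose that a second input has a zero column in $B_s$. Setting $u^{(2)}_t=u^{(1)}_{t-M}$ makes $u^{(1)}_{t-M-1},\dots,u^{(1)}_{t-2M}$ available to a gain of memory $M$. Any $M\ge d/2$ then realizes predictor feedback, whatever the value of $\rho$.

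## 5. Numerical Example

We take the plant of [1, Section 5],
$$A_s=\begin{bmatrix}1.3&0.5\\0&1.2\end{bmatrix},\qquad B_s=\begin{bmatrix}1\\1\end{bmatrix}.$$
It is controllable and both eigenvalues are positive, so Theorem 4(ii) applies with $\rho=1.3$. The zero of $\psi$ is $\theta_\rho\approx0.629$. For long delays, the controller must therefore reach back over about 63% of the delay line, even if the model is known exactly.

Table 1 lists rounded values of (14). The last column is the factor by which the noise bound must shrink, asymptotically, for each additional step of delay.

**Table 1.** Critical noise rate for $\rho=1.3$

| Memory | $b_\theta$ | Rate $E$ | $e^{E}$ |
|---|---|---|---|
| $M=d$ | – | 0.26 | 1.30 |
| $M=d-2$ | 0.73 | 0.31 | 1.36 |
| $\theta=0.9$ | 0.46 | 0.40 | 1.49 |
| $\theta=0.8$ | 0.29 | 0.51 | 1.66 |
| $\theta=0.7$ | 0.15 | 0.72 | 2.05 |
| $\theta=0.65$ | 0.07 | 1.05 | 2.85 |
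| $\theta\le\theta_\rho$ | – | $\infty$ | – |

For a finite delay, consider the first-order plant with pole $1.3$ and $d=20$. The left-hand side of (6) is about $1.42$ for $M=10$ and about $0.03$ for $M=12$. Hence $M^*(20)$ is $11$ or $12$, compared with $20\,\theta_\rho\approx12.6$.

## 6. Concluding Remarks

For unstable single-input plants with no eigenvalue on the unit circle and a long delay, we have quantified the benefit of the input terms in the augmented state feedback of [1]. A positive fraction of the delay line is needed for stabilization. Above that fraction, a shorter memory can be offset by exponentially more accurate data, and omitting just the $n$ oldest inputs already has an exponential cost.

Apart from Theorem 1, the results are asymptotic. They concern the existence of a finite guaranteed LQ cost and do not estimate its size. The dependence of that cost on the memory remains open, as do explicit formulas for non-real unstable eigenvalues and the multi-input case.

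## Appendix A. Proof of Lemma 1

We pass to subsequences without changing notation.

*The limiting potential.* By the Gauss–Lucas theorem, the $d$ zeros of $\chi^{(n)}=(ka)^{(n)}$ lie in $\mathbb D$. At least $g-n$ of them are at the origin. Their normalized counting measures thus converge weakly, along a subsequence, to $(1-\theta)\delta_0+\theta\nu$. Here $\nu$ is a conjugation-invariant probability measure on $\overline{\mathbb D}$.

Let $\mu\in\mathcal M$ be obtained from $\nu$ by replacing each point $\zeta\in\mathbb D$ with its Poisson measure on $\mathbb T$. The potential of that Poisson measure is $\log|z-\zeta|$ for $|z|\ge1$, and it is $\log|1-\bar\zeta z|\ge\log|z-\zeta|$ for $|z|<1$. Hence $V=V_{\theta,\mu}$ majorizes the potential of the limit measure, with equality for $|z|\ge1$.

The principle of descent [11, Theorem I.6.8] states that
$$\limsup\int\log|z_d-\zeta|\,d\nu_d(\zeta)\le\int\log|z-\zeta|\,d\nu_\infty(\zeta)$$
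whenever $z_d\to z$ and probability measures $\nu_d$ on a fixed compact set converge weakly to $\nu_\infty$. The leading coefficient of $\chi^{(n)}$ grows only polynomially in $d$. Therefore, for every compact set $\mathcal K$,
$$\limsup\tfrac1d\log\max_{\mathcal K}|\chi^{(n)}|\le\sup_{\mathcal K}V.\tag{15}$$

For $|z|>1$, weak convergence gives $\frac1d\log|\chi^{(n)}(z)|\to V(z)$. At such points, a Schur polynomial $f$ of degree $N$ satisfies
$$\frac N{|z|+1}\le\Big|\frac{f'(z)}{f(z)}\Big|\le\frac N{|z|-1},$$
where the lower bound follows from $\operatorname{Re}\frac z{z-\zeta}\ge\frac{|z|}{|z|+1}$. Applying this to $\chi,\dots,\chi^{(n-1)}$, we obtain
$$\tfrac1d\log|\chi(z)|\to V(z),\qquad|z|>1.\tag{16}$$

By (5), $\kappa(\lambda)=\chi(\lambda)\ne0$ for $\lambda\in\Lambda$. So (16) gives $\liminf\frac1d\log\|\kappa\|\ge h$. Along a further subsequence, $\kappa/\|\kappa\|$ converges to a nonzero polynomial. Hence
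$$\liminf\tfrac1d\log|\kappa(z)|\ge h\quad\text{for all but finitely many }z.\tag{17}$$

*Proof of (i).* Suppose that $c<\alpha<h$ for some $\alpha$. Small discs show that $c\ge V(0)$, so the open set $\{z\in\mathbb D:V(z)<\alpha\}$ contains the origin. Let $\Omega$ be its component containing the origin. If $\overline\Omega\subset\mathbb D$, then $V\ge\alpha$ on $\partial\Omega$, contrary to $c<\alpha$. Thus $\Omega$ contains a point $z_0$ whose modulus $s$ is so close to one that $\alpha'=\alpha-2\log s<h$.

For $1\le y\le s^{-2}$ and $\zeta\in\mathbb T$,
$$|yz_0-\zeta|^2-y|z_0-\zeta|^2=(1-y)(1-ys^2)\le0 .$$
It follows that $V(yz_0)\le V(z_0)+\log y\le\alpha'$. Choose $y\in(s^{-1},s^{-2}]$ such that (17) holds at $z=yz_0$. Then $|z|>1$, and $z$ is joined to the origin by a polygonal path on which $V\le\alpha'$.

Since $g\ge n$, equation (5) shows that $\kappa$ is the Taylor polynomial of $\chi$ of degree $n-1$ at the origin. Integrating along the path gives
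$$\kappa(z)=\chi(z)-\int_0^z\frac{(z-\xi)^{n-1}}{(n-1)!}\,\chi^{(n)}(\xi)\,d\xi .$$
By (15) and (16), $\limsup\frac1d\log|\kappa(z)|\le\alpha'<h$. This contradicts (17).

*Proof of (ii).* The characteristic polynomial for $(A_s,(1+\delta)B_s)$ is $\chi+\delta\kappa$. Hence $f(\xi)=r_d\,\kappa(1/\xi)/\chi(1/\xi)$ is holomorphic in $\mathbb D$, vanishes at the origin, and omits $(-\infty,-1]\cup[1,\infty)$.

The map $\xi\mapsto2\xi/(1+\xi^2)$ sends $\mathbb D$ conformally onto the complement of these two rays. Schwarz's lemma thus gives $|f(\xi)|\le2|\xi|/(1-|\xi|^2)$. Combining this bound with (16) and (17), we obtain $V(z)\ge h-\omega$ for all but finitely many $z$ with $|z|>1$. By continuity, $\ell\ge h-\omega$. $\square$

## Appendix B. Proof of Lemma 2

*Reduction.* We use gains $K_0$ that vanish on the stable subspace of $A_s$. The stable part then contributes to $\chi$ a fixed Schur factor, which is bounded away from zero on $\mathbb T$. We may therefore assume that all eigenvalues lie in $\Lambda$ and that $(A_s,B_s)$ is controllable.

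In this case, $K_0\mapsto\kappa$ is a linear bijection onto the space $\mathcal P$ of real polynomials of degree less than $n$, and $a(0)\neq0$. It suffices to find $\kappa\in\mathcal P$ and a real monic Schur polynomial $\chi$ of degree $n+d$ such that both $z^g$ and $a$ divide $\chi-\kappa$, and to estimate $\|\kappa\|/\min_{\mathbb T}|\chi|$. The remaining gains are read from $k=(\chi-\kappa)/a$.

*A first approximation.* Choose $\Omega$ with $\min_{\partial\Omega}V>h$. The set $\{0\}\cup\{z\in\overline\Omega:V(z)\le h\}$ is a compact subset of $\Omega$. A compact subset of an open set is surrounded, with winding number one, by a cycle lying in their difference [13, Theorem 13.5]. Hence there is a cycle $\Gamma\subset\mathbb D\setminus\{0\}$, with winding number one about the origin, on which $V>h$.

For $s<1$, put
$$V_s(z)=V(z/s)+\log s=(1-\theta)\log|z|+\theta\int\log|z-s\zeta|\,d\mu(\zeta).$$
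By (7), $V_s\ge\ell$ on $\mathbb T$. Take $s$ close to one, and let $\mathcal N\subset\{|z|>1\}$ be a union of small closed discs centred at the points of $\Lambda$. By continuity, we can arrange that
$$\Gamma\subset s\mathbb D,\qquad \max_{\mathcal N}V_s<\min\big\{h+\varepsilon,\ \min_\Gamma V_s\big\}.$$

Choose real monic polynomials $q$ of degree $M_d+n$, with zeros on $s\mathbb T$, whose normalized counting measures converge to the image of $\mu$ under $\zeta\mapsto s\zeta$. This is possible because $\mu$ is invariant under conjugation. Put $p=z^gq$. Then $\frac1d\log|p|\to V_s$ uniformly on $\Gamma\cup\mathbb T\cup\mathcal N$, so
$$\epsilon_d:=\frac{\max_{\mathcal N}|p|}{\min_\Gamma|p|}\to0 .$$

*The correction.* For $\kappa\in\mathcal P$, let $\Pi_\kappa$ be the principal part of $\kappa/p$ at the origin. Then $p\,\Pi_\kappa$ is a real polynomial of degree less than $n+d$. For $|z|\ge1$, the residue theorem gives
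$$\Pi_\kappa(z)=\frac1{2\pi i}\int_\Gamma\frac{\kappa(\xi)\,d\xi}{p(\xi)(z-\xi)},\qquad\text{and hence}\qquad|\Pi_\kappa(z)|\le\frac{C\|\kappa\|}{\min_\Gamma|p|}.\tag{18}$$

Let $\operatorname{rem}f$ be the remainder of a polynomial $f$ modulo $a$. It is a fixed linear function of finitely many values and derivatives of $f$ on $\Lambda$. Cauchy's estimates therefore give $\|\operatorname{rem}f\|\le C\max_{\mathcal N}|f|$. By (18), the linear map $\kappa\mapsto\operatorname{rem}(p\,\Pi_\kappa)$ on $\mathcal P$ has norm at most $C\epsilon_d$. For large $d$, the equation
$$\kappa=\operatorname{rem}p+\operatorname{rem}(p\,\Pi_\kappa)\tag{19}$$
thus has a solution with $\|\kappa\|\le C\max_{\mathcal N}|p|$.

Set $\chi=p\,(1+\Pi_\kappa)$, which is real and monic of degree $n+d$. By (19), $a$ divides $\chi-\kappa$. So does $z^g$, because $\chi-\kappa=p\,(1+\Pi_\kappa-\kappa/p)$ and the last factor is holomorphic at the origin.

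By (18), $|\Pi_\kappa|\le C\epsilon_d\le\frac12$ on $|z|\ge1$ for large $d$. Hence $\chi$ is Schur and $|\chi|\ge|p|/2$ on $\mathbb T$. Finally,
$$\limsup\frac1d\log\frac{\|\kappa\|}{\min_{\mathbb T}|\chi|}\le\max_{\mathcal N}V_s-\min_{\mathbb T}V_s<h-\ell+\varepsilon,$$
which proves (8).

If $M_d=d$, take $\chi=z^{n+d}$ and $\kappa=\operatorname{rem}\chi$. The bound $\|\kappa\|\le C\max_{\mathcal N}|z|^{n+d}$, with $\mathcal N$ small enough, proves the last statement. $\square$

## Appendix C. Proof of Lemma 3

For any probability measure $\mu$ on $\mathbb T$, not necessarily in $\mathcal M$, define
$$F(w)=\frac12\int\log\big(4w^2+|1-\zeta|^2\big)\,d\mu(\zeta),\qquad\operatorname{Re}w>0,$$
using the principal logarithm. This function is holomorphic, and $|\operatorname{Im}F|<\pi/2$. For $w>0$ it is real and satisfies $0<F'(w)\le1/w$.

Recall that $\sinh$ maps the half-strip $\mathbb S=\{\operatorname{Re}t>0,\ |\operatorname{Im}t|<\pi/2\}$ conformally onto the right half-plane. For $t\in\mathbb S$, $z=e^{\pm2t}$ and $\zeta\in\mathbb T$, we have
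$$(z-\zeta)(z-\bar\zeta)=z\,(4\sinh^2t+|1-\zeta|^2).$$
Consequently,
$$\tfrac12\big[V(e^{\pm2t})+V(e^{\pm2\bar t})\big]=\theta\operatorname{Re}F(\sinh t)\pm(2-\theta)\operatorname{Re}t.\tag{20}$$

*Proof of (i).* The hypothesis forces $\theta>0$. Rotate $\Lambda$ and $\mu$ together so that $\rho\in\Lambda$. This leaves $c$, $h$ and $\ell$ unchanged, and the argument does not use the symmetry of $\mu$.

Every $\partial\Omega$ meets the interval $(0,1)$, so
$$\sup_{t>0}V(e^{-2t})\ge c\ge h\ge V(\rho).$$
For $0<t\le\tau$, identity (20) and the monotonicity of $F$ give $V(e^{-2t})\le V(\rho)-(2-\theta)\tau$. These values of $t$ can thus be discarded, and we obtain
$$\sup_{t\ge\tau}\big\{\theta\,[F(\sinh t)-F(\sinh\tau)]-(2-\theta)(t+\tau)\big\}\ge0.\tag{21}$$
Since $F'(w)\le1/w$, this implies $Y_\theta(0)\ge0$, and hence $\psi(\theta)\ge0$.

The second claim is trivial if $\ell=-\infty$. Otherwise, put $f=F-\ell/\theta$. By (7) and (20),
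$$\operatorname{Re}f(\sinh t)\ge\operatorname{Re}t>0,\qquad t\in\mathbb S.\tag{22}$$
So $f$ takes its values in $\mathbb S$. Therefore $\sinh f$ maps the right half-plane into itself, and it is positive on the positive axis. The hyperbolic distance between positive numbers $w_1\le w_2$ is $\log(w_2/w_1)$, so the Schwarz–Pick lemma gives
$$\frac{\sinh f(w_2)}{\sinh f(w_1)}\le\frac{w_2}{w_1}.$$

Define $b>0$ by $\sinh f(\sinh\tau)=b^{-1}\sinh\tau$. By (22), $b\le1$. The last display yields
$$f(\sinh t)\le\operatorname{arsinh}(b^{-1}\sinh t),\qquad t\ge\tau,$$
with equality at $t=\tau$. Substitution into (21) gives $Y_\theta(b)\ge0$. By (13), $Y_\theta(0)>0$, so $\theta>\theta_\rho$ and $b\le b_\theta$. Hence
$$h-\ell\ge V(\rho)-\ell=\theta\operatorname{arsinh}\frac{\sinh\tau}{b}+(2-\theta)\tau\ge E_\rho(\theta).$$

*Proof of (ii).* Replacing $z$ by $-z$ if necessary, assume that $\Lambda\subset(1,\infty)$. We may also assume that $\theta>\theta_\rho$. Fix $0<b<b_\theta$. Let $\mu\in\mathcal M$ be the distribution of $\exp\big(2i\arcsin(b\cos\phi)\big)$ for $\phi$ uniform on $[0,\pi]$. This is the equilibrium measure of an arc centred at $1$.

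For $w>0$, a standard integral gives
$$F(w)=\frac1{2\pi}\int_0^\pi\log(4w^2+4b^2\cos^2\phi)\,d\phi=\log\big(w+\sqrt{w^2+b^2}\big).$$
By analytic continuation, $F(w)=\log b+\operatorname{arsinh}(w/b)$ on the right half-plane, where $\operatorname{arsinh}$ takes its values in $\mathbb S$.

Since $V(\bar z)=V(z)$, identity (20) and continuity give $\ell\ge\theta\log b$. Also, $V$ increases on $(1,\infty)$, so $h=V(\rho)$. Therefore
$$h-\ell\le\theta\operatorname{arsinh}\frac{\sinh\tau}b+(2-\theta)\tau.\tag{23}$$

It remains to show that $c>h$. Fix $t>0$, and put $x=\operatorname{arsinh}(b^{-1}\sinh t)$. The level set $\operatorname{Re}\operatorname{arsinh}w=x$ is the half-ellipse with real semi-axis $\sinh x$ and imaginary semi-axis $\cosh x$. For $|y|<\pi/2$, the points $b^{-1}\sinh(t+iy)$ lie on the half-ellipse with the same real semi-axis and with imaginary semi-axis $b^{-1}\cosh t\ge\cosh x$. Hence
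$$\operatorname{Re}F(\sinh(t+iy))\ge F(\sinh t).$$
By (20) and continuity, the minimum of $V$ on the circle $|z|=e^{-2t}$ is $V(e^{-2t})$. Taking discs for $\Omega$, and using (12) and (13), we conclude that
$$c\ge\sup_{t\ge\tau}V(e^{-2t})=h+Y_\theta(b)>h .$$
Letting $b\uparrow b_\theta$ in (23) gives $\overline E(\theta)\le E_\rho(\theta)$. $\square$
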